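# HOW FAR HARD-EXAMPLE SELECTION CAN FAIL: SHARP THRESHOLDS FOR LINEAR LEARNERS ON LOG-CONCAVE SIGNED FEATURES

Claude

*Autonomous unpublished manuscript*

## Abstract

In the symmetric Gaussian mixture, training on the hardest examples is worse than chance only when the retained fraction $p$ is at most of the order of the scoring probe's error $\varepsilon$. We determine how much of this protection survives when the signed feature $yx$ is an arbitrary log-concave vector and the classes overlap. We study a fixed linear probe and unregularized population fits of homogeneous linear classifiers, for a family of losses that includes logistic and hinge. For fixed $p$ and $\varepsilon\to0$, the worst-case clean risk is $\varepsilon^{\alpha(p)+o(1)}$, with an explicit exponent that does not depend on the loss. There is a universal critical fraction $p_c\approx8.6\%$. Above it the learner has risk $O(\varepsilon)$ in every dimension, and below it the learner can be polynomially worse than the probe. Worse-than-chance fits persist up to $p\approx0.050/\log(1/\varepsilon)$, and asymptotically no further. The lower bounds use two independent exponential coordinates and also hold for samples of size polynomial in $1/\varepsilon$. We also find, up to subpolynomial factors, how much probe alignment or random mixing prevents the failure when $p$ is a power of $\varepsilon$.

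## 1 Introduction

Hard-example selection ranks a training set with a probe classifier and keeps the fraction $p$ with the largest loss. Anonymous (2027) shows that in a Gaussian mixture this rule can cause *anti-learning*, meaning clean risk above $1/2$. That paper locates the boundary exactly for the nearest-mean learner, and for ridge-logistic regression when the probe is aligned with the signal. Its boundaries are at most $e$ times the probe's error, and the same bound holds for unregularized logistic regression with any linear probe (Appendix D). In that model, an accurate probe protects the learner at all but tiny fractions.

We ask how far this conclusion extends. The Gaussian analysis sees the data through the signed feature $Z=yx$, so we allow $Z$ to have any log-concave density. Uniform selection is safe throughout this class: the population logistic fit is within a factor $2e$ of the best linear classifier. A larger failure is therefore caused by the selection.

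The Gaussian threshold turns out to be far from the worst case. To exclude anti-learning at fraction $p$, Gaussian data needs probe error of order $p$. Log-concave data needs probe error exponentially small in $1/p$.

For linear probes and the unregularized fits of Section 3, this paper contributes:

- The exact exponent of the worst-case population risk as the probe error vanishes, at every retained fraction. It gives the critical fraction $p_c$ and the anti-learning threshold with its sharp constant.
- Matching planar examples, valid in finite samples. In one regime the relative displacement of the class means vanishes, the nearest-mean risk tends to 0, and the logistic risk tends to 1.
- Non-asymptotic population guarantees for a nearly optimal probe and for a random quota, with a construction showing that both are sharp up to subpolynomial factors.

## 2 Related Work

**Solvable models of pruning.** The closest work is Anonymous (2027). We take from it the selection rule, the uniform-first quota, and the question of where anti-learning begins. It also gives a numerical example in which the nearest-mean and ridge-logistic learners fall on opposite sides of chance, with risks 0.459 and 0.592. Sorscher et al. (2022), Kolossov et al. (2024), and Dohmatob et al. (2025) derive high-dimensional error curves for Gaussian covariates. Kolossov et al. also treat general covariates in a low-dimensional regime where selection preserves the population minimizer. Our concern is how far that minimizer can move.

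**Negative results.** Ayed & Hayou (2023) prove that score-based pruning can fail even with unlimited data, and they propose random exploration as a repair. Inane et al. (2026) bound the ability of any selector to find a good subset from finite samples. Without distributional assumptions, convex losses can fail with no selection at all (Ben-David et al., 2012). We know of no earlier result that determines the worst-case risk of top-loss selection from the probe error and retained fraction over the log-concave class.

**Log-concavity and loss weights.** Margin-based active learning assumes that $x$ is log-concave and samples a two-sided band (Balcan & Long, 2013), whereas our cut is one-sided and uses the label. The fact that loss derivatives reweight the data to remove its correlation with every feature is standard in boosting (Kivinen & Warmuth, 1999) and underlies local case-control sampling (Fithian & Hastie, 2014). Comparing the mass and centroid of a cap through Grünbaum's inequality is also known (Huang et al., 2019). Our upper bounds start from these two ideas and add an estimate of how fast the reweighted density can grow beyond the cutoff.

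## 3 Setup

**Data.** A *log-concave model* is a pair $(x,y)\in\mathbb R^d\times\{\pm1\}$ for which $Z=yx$ has a log-concave density and the classes overlap:
$$R^*:=\inf_wR(w)>0,\qquad R(w)=\Pr(w^\top Z\le0).$$
Overlap is equivalent to the origin being interior to the support of $Z$. Examples include overlapping location mixtures with symmetric log-concave noise, and logistic or probit labels without intercept on centered Gaussian covariates.

**Loss.** A loss is *admissible* if $\ell(s)=\int_s^\infty\psi$, where $\psi$ is nonincreasing and log-concave, $\psi(-\infty)=1$, $\psi(\infty)=0$, and $\psi(s)>0$ for some $s>0$. Write $\psi_0=\psi(0)$. The logistic loss has $\psi(s)=1/(1+e^s)$, and the hinge loss has $\psi(s)=\mathbf 1\{s<1\}$.

**Selection.** A *probe* is a fixed $v\neq0$ with $R(v)\le\varepsilon$. Its margin is $T=v^\top Z$. We retain a fraction $p<1$, drawing a share $q\in[0,1/2]$ of it uniformly and filling the rest with the smallest margins. As in Lemma 2 of Anonymous (2027), the population cutoff $a$ satisfies
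$$\Pr(T\le a)=p_0:=\frac{p(1-q)}{1-pq}\in[p/2,p].$$
A *fit* is any minimizer of
$$\mathbb E\big[\ell(w^\top Z)\,(\mathbf 1\{T\le a\}+pq\,\mathbf 1\{T>a\})\big].\tag{1}$$
We always have $p_0>\varepsilon$. Then $a>0$, so the selected region contains a neighborhood of the origin, the objective is coercive, and fits exist. An invertible linear change of features does not change their risks.

For $\varepsilon<p<1$ and $q=0$, let $W(\varepsilon,p)$ be the supremum of $R(w)$ over all dimensions, log-concave models, probes, and fits. Logarithms are natural, and we write
$$L=\log(1/\varepsilon),\qquad\Lambda=-\log(1-p).$$

## 4 Log-Concave Data Has a Universal Critical Fraction

**The exponent.** For $\theta\in(0,1)$, let $\kappa=\kappa(\theta)>0$ solve $(1+\kappa)e^{-\kappa}=(1-\theta)e^\theta$. Define
$$\Delta(\Lambda)=\sup_{\theta}\big(\sqrt{\kappa+\theta+\Lambda}-\sqrt\kappa\big)^2,\qquad\alpha(p)=\min\Big\{1,\frac{\Lambda}{\Delta(\Lambda)}\Big\},$$
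$$C_*=\frac1{\Delta(0)}\approx13.81,\qquad\Lambda_c=\sup_\theta\frac{\theta^2}{4\kappa},\qquad p_c=1-e^{-\Lambda_c}\approx0.0859.$$

**Theorem 1** (Worst-case risk of top-loss selection)**.** *Fix an admissible loss.*

- *(a) **Exact exponent.** As $\varepsilon\to0$, uniformly over $p\in(\varepsilon,1)$,*
$$\log\frac1{W(\varepsilon,p)}=(1+o(1))\,\alpha(p)L+o(1).$$
- *(b) **Critical fraction.** We have $\alpha(p)<1$ exactly when $p<p_c$. For each fixed $p>p_c$ and all sufficiently small $\varepsilon$, $\ \varepsilon\le W(\varepsilon,p)\le2e\varepsilon/\psi_0$.*
- *(c) **Anti-learning.** If $\varepsilon\to0$, $p>\varepsilon$, and $pL\to z\in[0,\infty]$, then $W(\varepsilon,p)\to e^{-C_*z}$. The worst case thus crosses chance at $p\sim(\log2)/(C_*L)\approx0.050/L$.*
- *(d) **Finite samples.** There is an absolute constant $C_0$ with the following property. Let $\eta>0$, $\varepsilon\to0$, $p>\varepsilon$, and $p\to p_\infty<p_c$. There are planar log-concave models and probes of error at most $\varepsilon$ for which, with probability tending to one, every empirical loss minimizer on the hardest $m=\lceil pN\rceil$ of $N$ independent examples has risk at least $\varepsilon^{(1+\eta)\alpha(p)}$, provided $m\ge\varepsilon^{-C_0}$.*
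- *(e) **Random baseline.** In every log-concave model, every population minimizer under uniform selection has risk at most $eR^*/\psi_0$.*

Table 1: The worst-case risk at a fixed fraction is $\varepsilon^{\alpha(p)+o(1)}$.

| $p$ | 0.01 | 0.02 | 0.05 | 0.08 | $\ge p_c$ |
|---|---|---|---|---|---|
| $\alpha(p)$ | 0.135 | 0.265 | 0.625 | 0.942 | 1 |

**Two exponential coordinates give the lower bound.** Fix $\theta,b\in(0,1)$, put $K=K(\theta)=\kappa/\theta$, and let $E_1,E_2$ be independent standard exponentials. Take
$$Z=\Big(\frac{E_1}h-K,\ D-E_2\Big),\quad v=\Big(1,\frac1\nu\Big),\quad h=\frac\Lambda{1-b},\quad\nu=\frac Lb,\quad D=L\Big(1+\frac Kb\Big).\tag{2}$$
The second coordinate is an excellent classifier by itself, so the fit is decided by the rare points where it is near zero. Among these points, selection keeps approximately $-K\le Z_1\le1$. On that window $Z_1$ has negative mean, so the learner gives it a negative weight. The fit then misclassifies discarded examples with large $Z_1$, which the probe considered easiest. Appendix B makes this precise, and Appendix A shows that no log-concave model has a smaller exponent than the best choice of $\theta$ and $b$.

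**The class means can miss the failure entirely.** Let $y$ be uniform and independent of $Z$, rescale (2) to identity covariance, and let $pL\to0$. The cosine between selected and full-data class means tends to 1, as does the margin retention of Anonymous (2027). The nearest-mean risk tends to 0, while the logistic and hinge risks tend to 1 (Appendix D).

**Remark 1** (Symmetric noise and other learners)**.** *Symmetric noise suffices for the order $1/L$: one uniform and one Laplace coordinate give anti-learning when $pL\to z\in(0,1/(2C_*))$. For the nearest-mean learner no guarantee in terms of probe error is possible, because anisotropic Gaussians make it anti-learn at every $p<1$ with an arbitrarily accurate probe. Appendix D proves both claims.*

## 5 Alignment and Random Mixing Restore Safety at Sharp Rates

The probe in (2) is accurate but far from optimal, and no random examples are retained. The next result quantifies the two corresponding repairs.

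**Theorem 2** (Probe alignment and the random quota)**.** *For each admissible loss there is a constant $C$ such that (a) and (b) hold for every log-concave model, every probe of error at most $\varepsilon$, every $p\ge C\varepsilon$ and $q\in[0,1/2]$, and every fit $w$.*

- *(a) **Alignment.** If $p\ge C\,\dfrac{\varepsilon^2}{R^*}\log\dfrac{e\varepsilon}{R^*}$, then $R(w)\le C\varepsilon$.*
- *(b) **Random quota.** If $q>0$, then $R(w)\le C\varepsilon+\dfrac{C\varepsilon^2}{p^2q}$.*
- *(c) **Sharpness.** Fix $\rho\in(0,1)$ and $\eta>0$, and let $p=\varepsilon^\rho$ with $\varepsilon\to0$. There are planar log-concave models with $R^*\ge\varepsilon^{2+\eta}/p$ and probes of error at most $\varepsilon$ for which every fit has risk tending to 1 whenever $q\le\varepsilon^{2+\eta}/p^2$.*

When the probe is within a constant factor of optimal, part (a) gives safety above a constant multiple of $R^*$, as in the Gaussian model. The large threshold in Theorem 1 therefore needs both a non-Gaussian law and a suboptimal probe. Parts (b) and (c) identify $(\varepsilon/p)^2$ as the critical random share, up to subpolynomial factors.

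## 6 Discussion and Conclusion

For the fits studied here, the protection offered by a very accurate probe has three regimes. At fixed fractions above $p_c$, the learner inherits the probe's error up to a constant. Below $p_c$ but well above $1/\log(1/\varepsilon)$, its risk still vanishes, although it can be polynomially larger than the probe's. Well below $1/\log(1/\varepsilon)$, it can misclassify almost everything. The Gaussian mixture's threshold of order $\varepsilon$ gives no warning of this last regime, and neither do the selected class means.

**Limitations.** The upper bounds are population statements for a fixed linear probe and an unregularized homogeneous linear learner. They assume that $yx$ is log-concave, which does not cover two log-concave classes of unrelated shapes. Theorem 1(a)–(d) is asymptotic, and $0.050/L$ exceeds $e\varepsilon$ only when $\varepsilon$ is below roughly $0.003$. We make no claim that $p_c$ predicts the behavior of deep networks.

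## Reproducibility statement

All proofs are in Appendices A–D. The decimal constants are approximate evaluations of the one-variable suprema in Section 4, and no proof depends on them.

## A Proof of Theorem 1: Upper Bounds

**Cited facts.** Let $\pi$ be a log-concave function on $\mathbb R^n$ with finite positive integral.

- **(F1)** Its marginals are log-concave. For $n=1$, so are $\int_{-\infty}^t\pi$ and $\int_t^\infty\pi$ (Prékopa, 1973).
- **(F2)** Every halfspace containing its centroid carries at least $1/e$ of its mass. This is Grünbaum's inequality (Lovász & Vempala, 2007).
- **(F3)** If $n=1$ and the centroid is 0, then $\sup\pi\le e\pi(0)$ (Fradelizi, 1997).
- **(F4)** If the centroid is 0, then $\int_0^\infty\pi(su)\,ds\ge e^{-n}\int_{\mathbb R}\pi(su)\,ds$ for every unit vector $u$ (Meyer et al., 2017).

**Truncated exponentials.** Let $\bar t(\omega,k)$ be the mean of the density proportional to $e^{\omega t}$ on $[-k,1]$. Its derivative in $\omega$ is the variance, so it increases strictly in $\omega$. Direct integration gives $\bar t(\theta,K(\theta))=0$. Since $\bar t(0,k)=(1-k)/2$, we have $K(\theta)>1$, and $K(\theta)\to1$ as $\theta\to0$. Also $\bar t(-1,1/2)>0$, because $\int_{-1/2}^1te^{-t}dt=\sqrt e/2-2/e>0$.

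**Lemma 1** (Variational form of the exponent)**.** *For $\Lambda\ge0$, put*
$$V(\Lambda)=\inf_{\theta,b\in(0,1)}\frac{1+K(\theta)/b}{\Lambda+\theta(1-b)}.\tag{3}$$
*Then $V$ is positive, continuous, and nonincreasing, $V(0)=C_*$, and $\alpha(p)=\min\{1,\Lambda V(\Lambda)\}$. Moreover, $\Lambda V(\Lambda)<1$ exactly when $\Lambda<\Lambda_c$, and $\Lambda V(\Lambda)>1$ when $\Lambda>\Lambda_c$.*

*Proof.* The function $1/V$ is a supremum of affine functions with slopes and intercepts in $(0,1/2)$. This gives positivity, continuity, and monotonicity. With $u=\theta b$ and $M=\theta+\Lambda$, the quotient in (3) equals
$$\frac1M\Big(\frac\kappa u+\frac{\kappa+M}{M-u}\Big).$$
By Cauchy–Schwarz, its minimum over $u\in(0,M)$ is $(\sqrt{\kappa+M}-\sqrt\kappa)^{-2}$. The extra range $u\in[\theta,M)$ is empty when $\Lambda=0$, and otherwise gives quotients above $1/\Lambda$. This proves the formulas for $C_*$ and $\alpha$.

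Multiplying the quotient by $\Lambda$ and subtracting 1 gives
$$\frac Kb\cdot\frac{\Lambda-\theta b(1-b)/K}{\Lambda+\theta(1-b)}.$$
The supremum of $\theta b(1-b)/K$ is $\Lambda_c$. The display is therefore negative for some $\theta,b$ exactly when $\Lambda<\Lambda_c$. For $\Lambda>\Lambda_c$ it is always at least $(\Lambda-\Lambda_c)/(\Lambda+1)$. □

**The weighted margin density.** Fix a model, a probe, a share $q$, and a fit $w$. Rescale $v$ so that $a=1$. Let $f$ and $F$ be the density and distribution function of $T$, and put $\lambda=f(0)/F(0)$. Log-concavity gives
$$F(t)\le\varepsilon e^{\lambda t}\qquad(t\in\mathbb R).\tag{4}$$
Let $g$ be the density of the measure $I\mapsto\mathbb E[\psi(w^\top Z)\mathbf 1\{T\in I\}]$, and let $G(t)=\int_{-\infty}^tg$. Then $g\le f$, $g$ is positive near 0, and $g$ is log-concave by (F1). Since $\psi\ge\psi_0$ on $(-\infty,0]$,
$$\Pr(w^\top Z\le0,\ T\le t)\le G(t)/\psi_0.\tag{5}$$
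The function $\psi$ has at most one discontinuity, which lies at a positive point and is hit by $w^\top Z$ with probability zero. We may therefore differentiate (1) in the direction $v$:
$$\int_{-\infty}^1tg(t)\,dt+pq\int_1^\infty tg(t)\,dt=0.\tag{6}$$
Set $\omega=-\infty$ if $g$ vanishes on $(1,\infty)$. Otherwise 1 is interior to the support of $g$, and we let $\omega$ be the right derivative of $\log g$ at 1.

**Lemma 2** (Consequences of stationarity)**.**

*(i) $G(1)\le e\varepsilon$ and $\omega\le1$. If $\omega$ is finite, then $g(1+s)\le G(1)e^{\omega s}$ for all $s$. If $\omega\le-1$, then $R(w)\le2e\varepsilon/\psi_0$.*

*(ii) If $\lambda\ge1$, $k>0$, and $\omega\ge\omega_0>-\infty$, then*
$$\bar t(\omega_0,k)\int_{-k}^1g+pq\int_1^\infty tg\le(k+1)\,\varepsilon e^{-\lambda k}.\tag{7}$$
*If also $\bar t(\omega_0,k)>0$, then $G(1)\le C(\omega_0,k)\,\varepsilon e^{-\lambda k}$.*

*Proof.* By (6), the restriction of $g$ to $(-\infty,1]$ has nonpositive mean. Thus (F2) gives $G(1)\le eG(0)\le e\varepsilon$. Together with (5), this settles (i) when $\omega=-\infty$.

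For finite $\omega$, concavity of $\log G$ gives $g(1)/G(1)\le\log G(1)-\log G(0)\le1$. Concavity of $\log g$ then gives $g(1+s)\le g(1)e^{\omega s}\le G(1)e^{\omega s}$. If $\omega>0$, integrating over $s<0$ shows that $\omega\le1$. If $\omega\le-1$, integrating over $s>0$ shows that $G(\infty)\le2G(1)$, and (5) applies.

For (ii), the function $g(t)e^{-\omega_0t}$ is nondecreasing on $(-\infty,1]$. Chebyshev's association inequality, under the density proportional to $e^{\omega_0t}$ on $[-k,1]$, gives $\int_{-k}^1tg\ge\bar t(\omega_0,k)\int_{-k}^1g$. By (6) and (4), the left side of (7) is at most
$$\int_{-\infty}^{-k}|t|f=kF(-k)+\int_{-\infty}^{-k}F\le(k+1)\varepsilon e^{-\lambda k}.$$
The last claim follows from (7) and $G(-k)\le F(-k)$. □

**Upper bounds in (a) and (b).** Let $q=0$ and fix a small $\eta>0$. Consider any sequence of instances with $\varepsilon\to0$, with $pL$ bounded away from zero, and with $\omega>-1$. We claim that, along a subsequence,
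$$R(w)\le(1+o(1))\,\varepsilon^{(1-5\eta)\min\{6\alpha(p)/5,\ \Lambda V(\Lambda)\}}.\tag{8}$$

Let $h=f(1)/(1-p)>0$. The function $-\log(1-F)$ is convex, so
$$-\log(1-F(t))\ge\Lambda+h(t-1)\qquad(t\in\mathbb R).\tag{9}$$
Put $b=1-(1-\eta)\Lambda/h<1$. Then $F(b)\ge1-e^{-\eta\Lambda}\ge\eta p$, which eventually exceeds $\varepsilon$. Hence $b>0$, and (4) eventually gives
$$\lambda b\ge\log(\eta p/\varepsilon)\ge(1-\eta)L.$$
In particular, $\lambda\ge1$.

Pass to a subsequence on which $\omega\to\omega_\infty\in[-1,1]$. Suppose constants $\omega_0$, $\omega_1>0$, and $k>0$ satisfy $\bar t(\omega_0,k)>0$ and, eventually, $\omega_0\le\omega\le\omega_1$. With $D=L(1+k/b)$, Lemma 2(ii) gives $G(1)=O(e^{-(1-\eta)D})$. Split the errors at $T=1+s$. By (5), (9), and Lemma 2(i),
$$R(w)\le e^{-hs}+O\big(e^{-(1-\eta)D+\omega_1s}\big)\qquad(s\ge0).$$
Take $s=(1-2\eta)D/(h+\omega_1)$. The second term becomes $O(e^{-\eta D})e^{-hs}$, so $R(w)\le(1+o(1))e^{-hs}$. Substituting $h=(1-\eta)\Lambda/(1-b)$ gives
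$$hs\ge(1-3\eta)L\cdot\frac{\Lambda(1+k/b)}{\Lambda+\omega_1(1-b)}.\tag{10}$$
It remains to choose the constants.

- If $\omega_\infty\le0$, take $\omega_0=-1$, $k=1/2$, and $\omega_1=1/(4C_*)$. The fraction in (10) is at least
$$\frac32\cdot\frac{C_*\Lambda}{C_*\Lambda+1/4}\ge\frac65\min\{1,C_*\Lambda\}\ge\frac65\alpha(p).$$
- If $\omega_\infty>0$, take $\theta=(1-\eta)\omega_\infty$, $k=K(\theta)$, any $\omega_0\in(\theta,\omega_\infty)$, and $\omega_1=\theta/(1-\eta)^2$. Then $\bar t(\omega_0,k)>\bar t(\theta,k)=0$, and the fraction is at least $(1-\eta)^2\Lambda V(\Lambda)$.

This proves (8).

Now suppose that $R(w)>e^\eta\varepsilon^{(1-5\eta)\alpha(p)}$ along a sequence with $\varepsilon\to0$. Since $R(w)\le1$, we have $C_*\Lambda L\ge\alpha(p)L>\eta$, so $pL$ is bounded away from zero. Lemma 2(i) forces $\omega>-1$ eventually, and (8) gives a contradiction. This is the uniform upper bound in (a).

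For fixed $p>p_c$, Lemma 1 shows that the exponent in (8) exceeds 1 when $\eta$ is small. A sequence with $R(w)>2e\varepsilon/\psi_0$ would have $\omega>-1$, and hence a subsequence with $R(w)=o(\varepsilon)$. This contradiction proves the upper bound in (b).

**Random baseline.** Under uniform selection, stationarity says that $\psi(w^\top z)$ times the density of $Z$ has centroid 0. This function is log-concave, so by (F2) its mass is at most $eR(u)$ for every $u\ne0$. Its mass is at least $\psi_0R(w)$, which proves (e). □

## B Proof of Theorem 1: Lower Bounds

The following lemma identifies the fit in all our planar log-concave constructions. Every parameter except $\theta$ and $K=K(\theta)$ may vary along the sequence.

**Lemma 3** (Limit of the fit)**.** *Suppose the density of $Z\in\mathbb R^2$ vanishes for $z_1<-K$, is everywhere at most $\delta e^{\beta z_1+z_2}$, and equals this bound for $-K\le z_1\le B$ and $z_2\le D$. Let $v=(1,1/\nu)$. Assume*
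$$B,D,\nu\to\infty,\qquad\beta\to\beta_\infty\in\mathbb R,\qquad a\to1,\qquad pq\,(1+\mathbb E\|Z\|)=o(\delta),$$
*where $B=\infty$ is allowed. Then all fits converge to $w^*=\gamma(\beta_\infty-\theta,\,1)$, where $\gamma>0$ depends only on the loss.*

*If $q=0$, $N\delta\to\infty$, and the empirical cutoff tends to 1 in probability, then empirical minimizers exist with probability tending to one, and they all converge to $w^*$ in probability.*

*Proof.* Put $\Psi(u)=\int\psi(s)e^{us}ds$ and $u_+=\lim_{s\to\infty}-s^{-1}\log\psi(s)\in(0,\infty]$. On $(0,u_+)$ the function $\Psi$ is finite and strictly convex. It diverges at 0 because $\psi(-\infty)=1$. If $u_+$ is finite, it diverges at $u_+$ because $\psi(s)\ge\psi_0e^{-u_+s}$ for $s\ge0$. If $u_+=\infty$, it diverges there because $\psi$ is positive at a positive point. Let $1/\gamma$ be its unique minimizer.

Let $J_n$ be the objective (1) divided by $\delta$, and fix $w$ in the open set $\mathcal O=\{w_2>1/u_+\}$. The quota term tends to zero because $\ell$ is Lipschitz. The remaining term is an integral over $-K\le z_1\le a-z_2/\nu$, with integrand at most $\ell(w^\top z)e^{\beta z_1+z_2}$. Eventually the following bounds hold, with $C$ depending on $w$.

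- For $z_2\ge0$, we have $z_1\in[-K,2]$, and the integrand is at most $C\ell(w_2z_2-C)e^{z_2}$.
- For $z_2<0$, we have $|z_1|\le K+2+|z_2|/\nu$, and the integrand is at most $C(1+|z_2|)e^{z_2/2}$.

These bounds are integrable over $[-K,2]\times[0,\infty)$ and $\{z_2<0,\ |z_1|\le K+2+|z_2|\}$, respectively. Dominated convergence gives
$$J_n(w)\to\int_{-K}^1\!\int_{\mathbb R}\ell(w^\top z)e^{\beta_\infty z_1+z_2}\,dz_2\,dz_1=\Psi(1/w_2)\int_{-K}^1e^{(\beta_\infty-w_1/w_2)t}\,dt.\tag{11}$$
The equality uses $u\int\ell(s)e^{us}ds=\Psi(u)$, which follows from Fubini's theorem. The strictly convex function $u\mapsto\int_{-K}^1e^{ut}dt$ is minimized at $\theta$, since $\bar t(\theta,K)=0$. Thus $w^*$ is the unique minimizer of the limit on $\mathcal O$.

Pointwise convergence of convex functions on an open convex set is uniform on compact subsets, both deterministically and in probability (Pollard, 1991). Hence $J_n$ eventually exceeds $J_n(w^*)$ everywhere on any fixed small circle around $w^*$. By convexity, all global minimizers lie inside that circle.

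For the empirical claim, divide the sum of the selected losses by $N\delta$. First use a fixed cutoff $a'\in(0,2)$. The mean converges to (11) with upper limit $a'$ in place of 1. The same domination applies to $\ell^2$, so the variance is $O(1/(N\delta))$. The objective is monotone in the cutoff and the limit is continuous in $a'$. Sandwiching the empirical cutoff between fixed values on either side of 1 gives (11) in probability, and the circle argument applies again. □

**The planar example.** Let $\varepsilon\to0$, $p>\varepsilon$, and $\Lambda\to\Lambda_\infty<\Lambda_c$. Fix $\eta\in(0,1)$. Choose $\theta,b$ whose quotient in (3) at $\Lambda_\infty$ is below $(1+\eta)V(\Lambda_\infty)$, and take the model (2). It is log-concave, and the origin is interior to its support. Its probe margin is
$$T=b+E_1/h-E_2/\nu,$$
so $R(v)\le\Pr(E_2\ge\nu b)=\varepsilon$. For $t\ge b$,
$$-\log(1-F(t))=h(t-b)+\log(1+h/\nu).\tag{12}$$
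Thus, for large $\nu$, the cutoff is $a=1-h^{-1}\log(1+h/\nu)\in[1-1/\nu,1]$.

Lemma 3 applies with $\beta=-h$, $B=\infty$, and $\delta=he^{-hK-D}$. Every fit is therefore a positive multiple of $(-c,1)$, where $c\to\theta+\Lambda_\infty/(1-b)$. Since $Z_2\le D$, the fit misclassifies every point with $Z_1\ge D/c$. Hence, eventually,
$$\log\frac1{R(w)}\le h\Big(K+\frac Dc\Big)=(1+o(1))\,\Lambda L\,\frac{1+K/b}{\Lambda_\infty+\theta(1-b)}\le(1+\eta)\alpha(p)L.\tag{13}$$

**Finite samples.** By (12), for each fixed $t>b$ the ratio $F(t)/p$ has a limit, which is below 1 for $t<1$ and above 1 for $t>1$. Binomial concentration shows that the empirical cutoff tends to 1 in probability when $pN\to\infty$.

Our choice of parameters gives $1+K/b\le2C_*(1+\Lambda_c)$. Set $C_0=1+2C_*(1+\Lambda_c)$. Since $h\ge p$ is bounded, $m\ge\varepsilon^{-C_0}$ implies $N\delta\to\infty$. Lemma 3 now gives (13) with probability tending to one, proving (d).

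**Completing (a)–(c).** A one-dimensional Gaussian with $R^*=\varepsilon<1/2$ shows that $W\ge\varepsilon$. Together with Lemma 1 and Appendix A, this completes (b).

Every sequence of fractions has a subsequence with $\Lambda\to\Lambda_\infty\in[0,\infty]$. If $\Lambda_\infty<\Lambda_c$, use (13). Otherwise $\alpha(p)\to1$, and $W\ge\varepsilon$ suffices. This proves the uniform lower bound in (a).

Part (c) follows from (a), because $\alpha(p)\sim C_*p$ as $p\to0$ and $\alpha(p)$ is bounded away from zero when $p$ is. □

## C Proof of Theorem 2

Use the notation of Appendix A. For (a) and (b) we may assume $\varepsilon=R(v)$, since decreasing $\varepsilon$ to this value preserves the hypotheses and strengthens the conclusions. The constants $c,C'$ depend only on the loss.

**Lemma 4** (Overlap forces weight at zero margin)**.** *For every $w$, we have $g(0)\ge c\lambda R^*/\log(e\varepsilon/R^*)$.*

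*Proof.* If $w$ is a multiple of $v$, then $g(0)=\psi_0f(0)=\psi_0\lambda\varepsilon$, which suffices because $R^*\le\varepsilon$.

Otherwise $\zeta=(T,w^\top Z)$ has a log-concave density $\pi$ on $\mathbb R^2$. Overlap makes $\mathbb E\log(1+e^{-u^\top\zeta})$ coercive in $u$. At its minimizer, the function $\tilde\pi(z)=\pi(z)/(1+e^{u^\top z})$ is log-concave, has centroid 0, and has mass $M\ge R^*/2$. Let $\tilde f\le f$ be its first marginal. By (F4),
$$g(0)\ge\psi_0\int_{-\infty}^0\tilde\pi(0,s)\,ds\ge\psi_0e^{-2}\tilde f(0).$$
By (F2), $M/e\le\int_{-\infty}^0\tilde f\le\varepsilon$. Put $t_0=\lambda^{-1}\log(2e\varepsilon/M)>0$. Then (4) gives $F(-t_0)\le M/(2e)$, so $\int_{-t_0}^0\tilde f\ge M/(2e)$. By (F3),
$$\tilde f(0)\ge\frac M{2e^2t_0}\ge\frac{\lambda R^*}{4e^2\log(4e\varepsilon/R^*)}.\qquad\square$$

**Guarantees.** Take $C\ge2e^8$. Evaluating (4) at $t=1$ gives $e^{-\lambda}\le2\varepsilon/p$, so $\lambda\ge8$.

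If $\omega\le-1$, Lemma 2(i) gives $R(w)\le C'\varepsilon$. If $-1<\omega\le-1/\lambda$, Lemma 2 with $\omega_0=-1$ and $k=1/2$ gives
$$G(\infty)\le(1+\lambda)G(1)\le C'(1+\lambda)e^{-\lambda/2}\varepsilon=O(\varepsilon).$$
By (5), both (a) and (b) hold in these two cases.

Suppose now that $\omega>-1/\lambda$. Take $\omega_0=-1/\lambda$ and $k=1-4/\lambda$. A distribution on $[-k,1]$ has variance at most 1, so $\bar t(\omega_0,k)\ge(1-k)/2-1/\lambda=1/\lambda$. Then (7) gives
$$\frac1\lambda\int_{-k}^1g+pq\int_1^\infty g\le2e^4\varepsilon e^{-\lambda}\le\frac{4e^4\varepsilon^2}p.\tag{14}$$
For $q>0$, this yields $G(\infty)\le e\varepsilon+4e^4\varepsilon^2/(p^2q)$, proving (b).

For (a), the function $g(t)e^{t/\lambda}$ is nondecreasing on $[0,1]$. Hence (14) gives $g(0)\le e\int_0^1g\le4e^5\lambda\varepsilon^2/p$. Lemma 4 then implies $p\le C'(\varepsilon^2/R^*)\log(e\varepsilon/R^*)$. When $C>C'$, the hypothesis of (a) excludes this case.

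**Sharpness.** Choose $\theta$ near 0 and $b$ near 1 so that $K/b<1+\eta/2$. Then fix $\beta\in(0,\theta)$ so small that
$$(\theta-\beta)\rho/\beta>(1-\rho)(1+K/b).\tag{15}$$
Put $\nu=(1-\rho)L/b$ and $D=\nu(K+b)$, so that $e^{-D}\ge\varepsilon^{2+\eta/2}/p^2$.

Let $U$ have density $Ae^{\beta u}$ on $[0,B+K]$, where $A=p\beta/(e^{\beta(1-b)}-1)$ and $B$ is fixed by normalization. Then $B\sim\rho L/\beta$. With $E$ an independent standard exponential, take
$$Z=(U-K,\ D-E),\qquad v=(1,1/\nu),\qquad T=b+U-E/\nu.$$
For small $\varepsilon$, the probe error is
$$e^{-\nu b}\,\mathbb Ee^{-\nu U}\le\varepsilon^{1-\rho}A/(\nu-\beta)\le\varepsilon.$$
For fixed $t>b$, dominated convergence gives $F(t)/p\to(e^{\beta(t-b)}-1)/(e^{\beta(1-b)}-1)$. Since $q\to0$, we have $p_0/p\to1$, and therefore $a\to1$.

The density of $Z$ has the form in Lemma 3, with $\delta=Ae^{\beta K-D}\asymp pe^{-D}$. Also $pq(1+\mathbb E\|Z\|)=O(pqL)=o(\delta)$. All fits thus converge to $\gamma(\beta-\theta,1)$. In probability,
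$$Z/L\to\big(\rho/\beta,\ (1-\rho)(1+K/b)\big),$$
so (15) gives $R(w)\to1$.

Finally, the density is at least a constant times $\delta$ on $[-1,1]^2$, and every halfplane through the origin covers half of this square. Hence $R^*$ is at least a constant times $\varepsilon^{2+\eta/2}/p$, which eventually exceeds $\varepsilon^{2+\eta}/p$. □

## D Comparisons and Variants

**The Gaussian boundary is at most $e\varepsilon$.** At the aligned threshold $p^*(r)$ of Anonymous (2027), the selected margin is log-concave with mean zero. Thus (F2) gives $p^*(r)\le eR^*\le e\varepsilon$. The misaligned boundary in that paper is smaller still.

For our learners, let $Z$ be Gaussian, $q=0$, and $p>e\varepsilon$. Change coordinates so that $Z\sim\mathcal N(\mu,I)$ and $\|v\|=1$. The selected mean is $\mu_{\rm sel}=\mu-\beta_pv$ for some $\beta_p>0$, and (F2) forces $v^\top\mu_{\rm sel}>0$.

If a fit had $w^\top v\le0$, then $\mathbb E[\psi(w^\top Z)\mid T=t]$ would be nondecreasing in $t$. The association inequality would give $\int_{-\infty}^atg>0$, contradicting stationarity. So $w^\top v>0$. Jensen's inequality and optimality give $\ell(w^\top\mu_{\rm sel})\le\ell(0)$, hence $w^\top\mu_{\rm sel}\ge0$. Therefore $w^\top\mu>0$, and $R(w)<1/2$.

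**Class means in the planar example.** After rescaling, (2) becomes $Z=(E_1-hK,\ D-E_2)$, whose mean has norm asymptotic to $D\to\infty$. Selection is the event $E_1\le h(a-b+E_2/\nu)$, so the selected mean of $E_1$ lies in $[0,1]$.

By concavity of $1-e^{-t}$, the selection probability given $E_2=u$ is between 1 and $1+u/(\nu(a-b))$ times its value at $u=0$. The selected mean of $E_2$ therefore tends to 1. The class means move by at most $1+o(1)$, so the cosine and the margin retention $\mu_{\rm sel}^\top\mu/\|\mu\|^2$ tend to 1.

Also $\mu_{\rm sel}^\top Z/D^2\to1$ in probability, so the nearest-mean risk vanishes. When $pL\to0$, (13) shows that every fit has risk tending to 1.

**Symmetric noise.** Keep $v,\nu,D$ from (2). Let $Z_1$ be uniform on $[-K,\,-K+(1-b)/p]$, and let $Z_2$ be $D$ plus an independent standard Laplace variable. The probe error is at most $\varepsilon/2$.

Suppose $pL\to z\in(0,\infty)$. Dominated convergence gives $F(t)/p\to(t-b)/(1-b)$ for $t>b$, so $a\to1$ and Lemma 3 applies with $\beta=0$. Here $Z_1/L$ converges in law to the uniform distribution on $[0,(1-b)/z]$, and $Z_2/L\to1+K/b$. Thus
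$$R(w)\to\Big(1-z\,\frac{1+K/b}{\theta(1-b)}\Big)_+.$$
By Lemma 1, this exceeds $1/2$ for suitable $\theta,b$ whenever $z<1/(2C_*)$.

**The nearest-mean learner.** Let $\xi_1,\xi_2$ be independent standard Gaussians, and let $-\beta_p$ be the mean of $\xi_1$ on its lower $p$-tail. Take
$$Z=\big(r+\xi_1,\ M(\beta_p/2+\xi_1)+\xi_2\big),\qquad v=(1,0).$$
The probe error is arbitrarily small for large $r$. The selected mean is $\mu_{\rm sel}=(r-\beta_p,\,-M\beta_p/2)$. As $M\to\infty$ with $r$ fixed,
$$\mu_{\rm sel}^\top Z/M^2\to-(\beta_p/2)(\beta_p/2+\xi_1).$$
The nearest-mean risk therefore tends to $\Pr(\xi_1\ge-\beta_p/2)>1/2$. □
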